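\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amsfonts,mathtools}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\game}{\mathcal{C}_n(S,Q)}
\newcommand{\red}{\mathcal{R}_n(Q)}
\newcommand{\tv}{d_{\mathrm{TV}}}

\newtheorem{lemma}{Lemma}
\newtheorem*{informaltheorem}{Theorem (informal)}
\newtheorem*{mixtheorem}{Theorem (Wang and Wang, 2016)}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{observation}{Observation}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Symmetric Equilibria in Categorical Forecasting\\ Competitions of Every Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
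\maketitle

\begin{abstract}
We study the winner-take-all competition in which $n\ge 3$ forecasters with a common belief $Q$ each report a distribution over finitely many outcomes.
Existing results on position-optimization games describe its equilibria only when $n$ exceeds the inverse of the smallest outcome probability.
For every $n\ge3$ and every $Q$, we give a necessary and sufficient condition for a symmetric equilibrium to exist, and we determine the exact probability of each extreme report.
Neither depends on the scoring rule, within a class that contains the log, Brier, and spherical scores.
The condition fails for an open set of beliefs over three outcomes, which refutes an earlier existence claim.
For the log score we also find the distribution of every coordinate of an equilibrium report.
The expected report is then within total variation $(1+\log n)/n$ of $Q$, whatever the number of outcomes, and equals $Q$ if no outcome has probability above $1/n$.
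The same results determine the existence and the marginals of symmetric equilibria in the equal-budget Colonel Blotto game with three or more players and arbitrary common battlefield values.
\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that $n$ forecasters share a belief $Q$ over a finite set of outcomes $\Y$.
Each reports a probability distribution over $\Y$, an outcome is drawn from $Q$, and the report with the highest score takes the prize.
We call this a \emph{categorical forecasting competition}.
It is a position-optimization game in the sense of \citet{frongillo2026}, and it includes log-score competitions over sequences of events and the multiplayer Colonel Blotto game (\S~\ref{subsec:examples}).

The game is well understood when forecasters far outnumber outcomes.
Let $p_0$ be the smallest outcome probability.
\citet{frongillo2026} show that for $n>\max\{43,(32/p_0)\log(1/p_0)\}$ every symmetric equilibrium is \emph{extreme}: each forecaster picks one outcome, with probabilities close to $Q$, and reports it as certain.
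With thirty binary events, this bound asks for more than $2^{30}$ forecasters.
They leave smaller $n$ open, asking when forecasters abandon the extreme reports and where they go instead.

For categorical competitions we answer the first question at every $n\ge3$.
We answer the second for the log score.
Write $q_y=Q(\{y\})$, and call a report \emph{hedged} if it is not extreme.

\begin{informaltheorem}
Let $n\ge3$.
Let the scoring rule be the log score, or any real-valued, continuous, strictly proper rule that gives its worst score to every extreme report that is wrong.
\begin{enumerate}
\item In every symmetric equilibrium, outcome $y$ is reported as certain with the same probability $a_y$.
The vector $a$ solves an explicit convex program that does not involve the scoring rule.
Up to an additive $5q_y/n$, the value $a_y$ is $q_y$ times the survival probability of a branching process with $\mathrm{Binomial}(n,q_y)$ offspring.
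\item A symmetric equilibrium exists if and only if $a$ satisfies one explicit inequality per outcome.
\item Under the log score, each coordinate of a hedged equilibrium report has an explicit distribution, and the expected report is within total variation $(1+\log n)/n$ of $Q$.
\end{enumerate}
\end{informaltheorem}

The relevant scale is thus the probability $1/n$, and $p_0$ plays no special role.
Outcomes much likelier than $1/n$ attract extreme reports in proportion to their probability.
Outcomes much less likely attract none, and the forecasters who would have picked them hedge.

Existence is a real issue.
A report that is \emph{almost} certain of $y$ beats every wrong extreme report on all the other outcomes, so forecasters may race toward an extreme report while never wanting to reach it.
We show that this race is the only obstruction.
It occurs already for three forecasters with $Q=(0.62,0.30,0.08)$.
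In particular, the existence claim in Theorem~4 of \citet{frongillo2026} does not hold as stated (\S~\ref{subsec:hotelling}).

Our results concern symmetric equilibria and reports of a full distribution.
They do not cover competitions that score only the marginals of overlapping events; see \S~\ref{sec:discussion}.

\subsection{Motivating examples}\label{subsec:examples}

\begin{enumerate}
\item \emph{Multi-class forecasting.}
Forecasters assign probabilities to the possible winners of an election or a tournament, and are ranked by a proper scoring rule.

\item \emph{Sequential forecasting.}
Binary events are revealed one at a time.
Each forecaster predicts the next event from the earlier outcomes, without seeing rival reports, and the highest total log score wins.
Comparing sequence models by their perplexity on a test string has the same form.

\item \emph{Colonel Blotto.}
Players with equal budgets divide them among battlefields of known values.
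Each battlefield goes to the player who spends the most on it.

\item \emph{Hotelling games.}
Firms choose locations in a Euclidean space, and consumers live in finitely many equidistant towns.
\end{enumerate}

\subsection{Related work}\label{sec:related}

\citet{lichtendahl2007} show that winner-take-all scoring is not truthful.
\citet{laster1999} and \citet{ottaviani2006} study the limit of infinitely many forecasters, and \citet{lichtendahl2013} study the average report in a contest over point forecasts.
\citet{monroe2025} give conditions for approximate truthfulness with two forecasters, and compute equilibria in examples with one or two events.
\citet{frongillo2026} give finite-$n$ bounds in the extreme regime, building on the finite-location Hotelling games of \citet{nunez2016,nunez2017}.

The two-player Colonel Blotto game with equal budgets was solved by \citet{gross1950}; see also \citet{laslier2002}.
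\citet{myerson1993} solves a multiplayer version in which budgets bind only on average.
The closest work to our log-score results is that of \citet{boix2021}, who impose the budget exactly.
They construct symmetric equilibria for three players when no battlefield has more than a third of the total value, and for $n$ players when the battlefields split into $n$ groups of equal value.
In both cases $\max_y q_y\le1/n$, and in that range our marginals are theirs and Myerson's.
To our knowledge the multiplayer game with larger battlefields, where all-in bids mix with interior bids and existence can fail, has not been solved before.
To couple the marginals we use the joint mixability theorem of \citet{wang2016}.
\citet{perchet2022} used joint mixability for this purpose in the two-player game.

Two further ideas come from earlier work.
The convexity behind Lemma~\ref{lem:unique} is familiar from stable lotteries in social choice \citep{cheng2020,charikar2025}, whose relation to symmetric games is noted by \citet{cai2026}.
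Resolving ties by averaging over small perturbations is a standard device in discontinuous games \citep{dasgupta1986,duggan2007}.
That ties can destroy equilibria in Blotto-type games goes back to \citet{sion1957}, whose example has two asymmetric players.

\section{Setting}\label{sec:setting}

\subsection{Model}

Let $\Y$ be a set of $K\ge2$ outcomes, and let $Q$ give each outcome a probability $q_y>0$.
The set of reports is the simplex $\X=\Delta(\Y)$.
Its vertices $e_y$ are the \emph{extreme} reports, and all other reports are \emph{hedged}.
For each outcome $y$, a continuous function $S_y:\X\to\reals$ gives the score of a report.
We assume the following.

\begin{condition}\label{cond:score}
\leavevmode
\begin{enumerate}
\item[(a)] $S_y(e_y)>S_y(x)\ge S_y(e_w)$ whenever $x\ne e_y$ and $w\ne y$.
\item[(b)] If $x_w>0$, there are reports $x'$ arbitrarily close to $x$ with $S_y(x')>S_y(x)$ for all $y\ne w$.
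\end{enumerate}
\end{condition}

Part (a) says that an extreme report scores best when it is right and worst when it is wrong.
Part (b) says that a forecaster can gain a little on all other outcomes by sacrificing one that she considers possible.

\begin{definition}
In the game $\game$, each of $n\ge3$ players chooses a report, and then $y$ is drawn from $Q$.
A unit prize is divided evenly among the players with the highest score $S_y$.
A mixed strategy is a Borel probability measure $\sigma$ on $\X$.
We write $u(x,\sigma)$ for the expected prize of report $x$ when the other players draw independently from $\sigma$, and $u(\mu,\sigma)=\E_{x\sim\mu}u(x,\sigma)$.
The strategy $\sigma$ is a \emph{symmetric equilibrium} if $u(x,\sigma)\le u(\sigma,\sigma)$ for all $x$.
\end{definition}

This is the position-optimization game with proximity $d(x,y)=S_y(e_y)-S_y(x)$, and its pseudo-targets are the vertices.
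All logarithms are natural.

\subsection{Motivating example models}\label{subsec:models}

\begin{enumerate}
\item \emph{Multi-class forecasting.}
A rule is \emph{strictly proper} if $\sum_y p_yS_y(x)$ is uniquely maximized at $x=p$, for every $p\in\X$.
Lemma~\ref{lem:proper} below covers the Brier score $-\|x-e_y\|_2^2$ and the spherical score $x_y/\|x\|_2$.
The log score $\log x_y$ ranks reports exactly as $S_y(x)=x_y$ does, so we represent it by the latter.
This function satisfies Condition~\ref{cond:score}: for (b), move a little mass from $w$ to every other outcome.

\item \emph{Sequential forecasting.}
Here $\Y=\{0,1\}^m$.
A plan of conditional forecasts defines a joint distribution $x\in\X$, and every $x$ arises from some plan.
By the chain rule, the total log score on the sequence $y$ is $\log x_y$.

\item \emph{Colonel Blotto.}
Normalize the budgets and the total value to one.
Outcomes are battlefields, $q_y$ is the value of $y$, and $S_y(x)=x_y$.
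This is the log-score competition.

\item \emph{Hotelling games.}
Place consumer mass $q_y$ at $e_y$.
If firms must locate in $\X$, this is the Brier competition.
By Lemma~\ref{lem:ambient}, a larger set of locations changes nothing.
\end{enumerate}

Both lemmas are proved in Appendix~\ref{app:setting}.

\begin{lemma}\label{lem:proper}
Let $S$ be real-valued, continuous and strictly proper, and suppose $e_w$ minimizes $S_y$ whenever $w\ne y$.
Then $S$ satisfies Condition~\ref{cond:score}.
\end{lemma}

\begin{lemma}\label{lem:ambient}
Under the Brier score, enlarging the set of reports from $\X$ to any closed subset of $\reals^{\Y}$ containing $\X$ does not change the set of symmetric equilibria.
\end{lemma}

\section{Symmetric Mixed Equilibria}\label{sec:mixed}

\subsection{Initial observations}

Payoffs depend only on ranks.
For a strategy $\sigma$ and a report $x$, let
\[
\ell_y^\sigma(x)=\sigma\{x':S_y(x')<S_y(x)\},\qquad
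r_y^\sigma(x)=\sigma\{x':S_y(x')\le S_y(x)\},
\]
and for $\theta\in[0,1]$ let $R_y^\sigma(x,\theta)=(1-\theta)\ell_y^\sigma(x)+\theta r_y^\sigma(x)$.
Breaking ties by independent uniform numbers shows that
\begin{equation}\label{eq:payoff}
u(x,\sigma)=\sum_y q_y\int_0^1 R_y^\sigma(x,\theta)^{n-1}\,d\theta .
\end{equation}
If $x\sim\sigma$ and $\theta$ is independent and uniform, then $R_y^\sigma(x,\theta)$ is uniform on $[0,1]$.
This gives the following.

\begin{observation}\label{obs:value}
Every $\sigma$ has $u(\sigma,\sigma)=1/n$.
Hence $\sigma$ is a symmetric equilibrium if and only if $u(x,\sigma)\le1/n$ for all $x$, and then equality holds for $\sigma$-almost every $x$.
\end{observation}

Observation~\ref{obs:value} and the next lemma use nothing about the set of reports or about Condition~\ref{cond:score}.

\begin{lemma}\label{lem:unique}
The payoff $u(x,\sigma)$ is convex in $\sigma$.
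For each $y$, the score $S_y$ has the same distribution under all symmetric equilibria.
\end{lemma}

\begin{proof}
The rank $R_y^\sigma(x,\theta)$ is linear in $\sigma$, so convexity follows from \eqref{eq:payoff}.
Let $\sigma,\sigma'$ be symmetric equilibria and $\mu=(\sigma+\sigma')/2$.
Then
\[
\tfrac1n=u(\mu,\mu)\le\tfrac12u(\mu,\sigma)+\tfrac12u(\mu,\sigma')\le\tfrac1n .
\]
Since $n\ge3$, the function $t^{n-1}$ is strictly convex.
Equality therefore forces $R_y^\sigma(x,\theta)=R_y^{\sigma'}(x,\theta)$ for almost every $(x,\theta)$, and so $r_y^\sigma(x)=r_y^{\sigma'}(x)$ for $\mu$-almost every $x$.
The two distribution functions of $S_y$ thus agree on a set $E$ that has full measure under both.
The value of each at any $t$ is its supremum over $E\cap(-\infty,t]$, or zero if that set is empty.
Hence they agree everywhere.
\end{proof}

Next, a hedged report can be perturbed to win at least half of every tie.

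\begin{lemma}\label{lem:perturb}
Let $f_y:[0,1]\to\reals$ be continuous and nondecreasing, and suppose that $\sum_y f_y(\ell_y^\sigma(x))\le1/n$ for all $x\in\X$.
Then
\begin{equation}\label{eq:sacrifice}
f_w(\ell_w^\sigma(x))+\sum_{y\ne w}f_y(r_y^\sigma(x))\le\frac1n\qquad\text{whenever }x_w>0,
\end{equation}
and every hedged report $x$ satisfies
\begin{equation}\label{eq:trapezoid}
\sum_y\frac{f_y(\ell_y^\sigma(x))+f_y(r_y^\sigma(x))}{2}\le\frac1n .
\end{equation}
\end{lemma}

\begin{proof}
Take $x^k\to x$ as in Condition~\ref{cond:score}(b).
For $y\ne w$ we have $\ell_y^\sigma(x^k)\ge r_y^\sigma(x)$.
Continuity of $S_w$ gives $\liminf_k\ell_w^\sigma(x^k)\ge\ell_w^\sigma(x)$.
Applying the hypothesis to $x^k$ proves \eqref{eq:sacrifice}.
A hedged report has two positive coordinates.
Averaging \eqref{eq:sacrifice} over these two choices of $w$ and using $\ell_y^\sigma\le r_y^\sigma$ proves \eqref{eq:trapezoid}.
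\end{proof}

\subsection{The reduced game}

We now merge all hedged reports into a single action.

\begin{definition}
The \emph{reduced game} $\red$ has $n$ players and action set $\Y\cup\{\circ\}$.
On outcome $y$, action $y$ scores $2$, action $\circ$ scores $1$, and all other actions score $0$.
The prize is awarded as before.
\end{definition}

A mixed strategy in $\red$ is a vector $a\ge0$ with $\sum_ya_y\le1$.
Write
\[
s=1-\sum_ya_y,\qquad z_y=1-s-a_y .
\]
Thus $s$ is the probability of hedging, and $z_y$ is the probability of being certain of an outcome other than $y$.
Let $H(t)=\sum_{j=0}^{n-1}(1-t)^j$, so that $tH(t)=1-(1-t)^n$.
By \eqref{eq:payoff}, the payoffs of the actions $y$ and $\circ$ against $a$ are
\begin{equation}\label{eq:U}
U_y(a)=\frac1n\Big(q_yH(a_y)+\sum_{w\ne y}q_wz_w^{n-1}\Big),\qquad
U_\circ(a)=\sum_yq_y\int_0^1(z_y+st)^{n-1}\,dt .
\end{equation}
Observation~\ref{obs:value} gives the identity
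\begin{equation}\label{eq:average}
\sum_ya_yU_y(a)+sU_\circ(a)=\frac1n .
\end{equation}

\begin{lemma}\label{lem:reduced}
The game $\red$ has exactly one symmetric equilibrium.
It is the unique minimizer of the convex function $\max\{U_\circ(a),\max_yU_y(a)\}$, whose minimum is $1/n$.
\end{lemma}

\begin{proof}
A finite symmetric game has a symmetric equilibrium \citep{nash1951}.
The probability of scoring $2$ on outcome $y$ is $a_y$, so Lemma~\ref{lem:unique} gives uniqueness as well as convexity.
By \eqref{eq:average} the maximum is always at least $1/n$, and by Observation~\ref{obs:value} it equals $1/n$ exactly at the equilibrium.
\end{proof}

The reduced game overlooks one deviation, which is to a report that is almost certain of $y$.
On outcome $y$ such a report loses only to $e_y$.
On any other outcome it beats just the wrong extreme reports.
Its limiting payoff is
\begin{equation}\label{eq:V}
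V_y(a)=q_y(1-a_y)^{n-1}+\sum_{w\ne y}q_wz_w^{n-1}.
\end{equation}
If $s=0$, then $z_y=1-a_y$, and so $V_y(a)=U_\circ(a)$ for every $y$.

\subsection{Equilibrium characterization}

\begin{theorem}\label{thm:main}
Let $n\ge3$, let $S$ satisfy Condition~\ref{cond:score}, and let $a$ be the symmetric equilibrium of $\red$.
Then $\game$ has a symmetric equilibrium if and only if
\begin{equation}\label{eq:criterion}
V_y(a)\le\frac1n\qquad\text{for every }y\in\Y .
\end{equation}
Every symmetric equilibrium $\sigma$ satisfies $\sigma(\{e_y\})=a_y$ for all $y$.
Moreover, each score $S_y$ is atomless under the restriction of $\sigma$ to hedged reports.
\end{theorem}

\begin{proof}
\emph{Necessity.}
Let $\sigma$ be a symmetric equilibrium.
Put $a'_y=\sigma(\{e_y\})$, and define $s'$ and $z'$ from $a'$.
By \eqref{eq:payoff} and Observation~\ref{obs:value}, Lemma~\ref{lem:perturb} applies with $f_y(t)=q_yt^{n-1}$.

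Suppose a hedged report $x$ has $\ell_y^\sigma(x)<r_y^\sigma(x)$ for some $y$.
The average of a strictly convex function over an interval is below the average of its two endpoint values.
Hence $u(x,\sigma)$ is strictly less than the left side of \eqref{eq:trapezoid}, and so $u(x,\sigma)<1/n$.
By Observation~\ref{obs:value}, such reports have $\sigma$-measure zero.
This proves that the hedged part of $\sigma$ has atomless scores.

In particular, the hedged part puts no mass on the minimum of any $S_w$.
By Condition~\ref{cond:score}(a), it follows that
\begin{equation}\label{eq:vertex-ranks}
\ell_y^\sigma(e_y)=1-a'_y,\quad r_y^\sigma(e_y)=1,\qquad
\ell_w^\sigma(e_y)=0,\quad r_w^\sigma(e_y)=z'_w\quad(w\ne y).
\end{equation}
Therefore $U_y(a')=u(e_y,\sigma)\le1/n$, with equality when $a'_y>0$.
Inequality \eqref{eq:sacrifice} at $x=e_y$ reads $V_y(a')\le1/n$.
If $s'>0$, then \eqref{eq:average} gives $U_\circ(a')=1/n$.
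If $s'=0$, then $U_\circ(a')=V_y(a')\le1/n$.
So $a'$ is an equilibrium of $\red$.
By Lemma~\ref{lem:reduced} we have $a'=a$, and \eqref{eq:criterion} follows.

\medskip
\emph{Sufficiency.}
Assume \eqref{eq:criterion}.
If $s=0$, let $\sigma$ play $e_y$ with probability $a_y$.
The report $e_y$ earns $U_y(a)\le1/n$.
A hedged report earns at most $\sum_yq_y(1-a_y)^{n-1}=U_\circ(a)\le1/n$.
Thus $\sigma$ is an equilibrium.

Now let $s>0$, so that $U_\circ(a)=1/n$.
We construct the hedged part as an equilibrium of an auxiliary game.
Set
\[
f_y(t)=q_y(z_y+st)^{n-1},\qquad
v(x,\tau)=\sum_y\int_0^1f_y\big(R_y^\tau(x,\theta)\big)\,d\theta .
\]
Each $f_y$ is increasing and strictly convex.
Since ranks are uniform, every distribution $\tau$ on $\X$ satisfies
\begin{equation}\label{eq:aux-value}
\E_{x\sim\tau}v(x,\tau)=\sum_y\int_0^1f_y(t)\,dt=U_\circ(a)=\frac1n .
\end{equation}

Let $\X_1\subseteq\X_2\subseteq\cdots$ be finite sets with dense union in $\X$.
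On $\Delta(\X_k)$ the function $v(x,\cdot)$ is continuous.
By Kakutani's theorem, some $\tau_k\in\Delta(\X_k)$ is supported on the maximizers of $v(\cdot,\tau_k)$ over $\X_k$.
By \eqref{eq:aux-value}, $v(x,\tau_k)\le1/n$ for all $x\in\X_k$.
Pass to a subsequence along which $\tau_k$ converges weakly to some $\tau$.

Given $x\in\X$, choose $x^k\in\X_k$ with $x^k\to x$.
For each $\eta>0$, the open set $\{S_y<S_y(x)-\eta\}$ is eventually contained in $\{S_y<S_y(x^k)\}$.
The portmanteau theorem then gives $\liminf_k\ell_y^{\tau_k}(x^k)\ge\ell_y^\tau(x)$.
Hence
\begin{equation}\label{eq:limit}
\sum_yf_y(\ell_y^\tau(x))\le\frac1n\qquad\text{for all }x\in\X .
\end{equation}
By Lemma~\ref{lem:perturb}, inequality \eqref{eq:trapezoid} holds for $\tau$ at every hedged report.

The hypothesis \eqref{eq:criterion} extends this inequality to the vertices.
At $x=e_w$ we have $r_w^\tau=1$ and $\ell_y^\tau=0$ for $y\ne w$, so
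\[
f_w(r_w^\tau(e_w))+\sum_{y\ne w}f_y(\ell_y^\tau(e_w))=V_w(a)\le\frac1n .
\]
Averaging this with \eqref{eq:sacrifice} gives \eqref{eq:trapezoid} at $e_w$.

So \eqref{eq:trapezoid} holds at every $x$.
By strict convexity, $v(x,\tau)\le1/n$ everywhere, and the inequality is strict wherever some $\ell_y^\tau(x)<r_y^\tau(x)$.
In view of \eqref{eq:aux-value}, such points have $\tau$-measure zero.
Thus every score is atomless under $\tau$.
In particular $\tau$ puts no mass on a vertex, and $\ell_y^\tau=r_y^\tau$ everywhere.

Finally, let $\sigma=\sum_ya_y\delta_{e_y}+s\tau$.
The ranks of $e_y$ are given by \eqref{eq:vertex-ranks} with $a'=a$, so $u(e_y,\sigma)=U_y(a)\le1/n$.
A hedged report has $r_y^\sigma(x)=z_y+s\,\ell_y^\tau(x)$, so $u(x,\sigma)\le\sum_yf_y(\ell_y^\tau(x))\le1/n$ by \eqref{eq:limit}.
Hence $\sigma$ is a symmetric equilibrium.
\end{proof}

From now on, $a$, $s$ and $z$ refer to the equilibrium of $\red$.
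We also write
\[
Z=\sum_yq_yz_y^{n-1},\qquad Z_y=Z-q_yz_y^{n-1}.
\]
The number $Z$ is the probability that all $n-1$ opponents are extreme and wrong.
By \eqref{eq:U}, we have $Z\le U_\circ(a)\le1/n$.
Since $z_y\le1-s$, we obtain
\begin{equation}\label{eq:Z}
Z\le\min\{1/n,\;e^{-(n-1)s}\}.
\end{equation}

\subsection{Extreme reports and rates}

Let $\rho_n(p)$ be the largest solution in $[0,1]$ of $\rho=1-(1-p\rho)^n$.
This is the survival probability of a Galton--Watson process with $\mathrm{Binomial}(n,p)$ offspring, and it vanishes exactly when $np\le1$.

\begin{theorem}\label{thm:rates}
For every $n\ge3$, every $Q$ and every outcome $y$,
\[
0\le a_y-q_y\rho_n(q_y)\le\frac{5q_y}{n}.
\]
Consequently, $\big|s-\sum_yq_y(1-\rho_n(q_y))\big|\le5/n$.
Moreover, $s=1$ if and only if $\max_yq_y\le1/n$.
\end{theorem}

\begin{proof}
The function $1/H$ increases from $1/n$ to $1$ on $[0,1]$.
Let $\alpha$ be its inverse, extended by $\alpha(p)=0$ for $p\le1/n$.
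Since $tH(t)=1-(1-t)^n$, we have $\alpha(p)=p\rho_n(p)$.

Put $\tilde q_y=q_y/(1-Z_y)$.
The equilibrium condition for action $y$ says that $\tilde q_yH(a_y)\le1$, with equality if $a_y>0$.
That is, $\tilde q_y\le1$ and $a_y=\alpha(\tilde q_y)$.
By \eqref{eq:Z}, we have $0\le\tilde q_y-q_y\le q_y/(n-1)\le3q_y/(2n)$.

It remains to show that $\alpha$ is $3$-Lipschitz.
With $b=1-t$, we have $-H'(t)=\sum_{k=0}^{n-2}(k+1)b^k\ge\binom n2b^{n-1}$.
This sum also equals the part of $H(t)^2$ of degree at most $n-2$ in $b$.
The remaining coefficients of $H(t)^2$ add up to $\binom{n+1}2$.
Hence
\[
H^2\le-H'+\tbinom{n+1}2b^{n-1}\le-\Big(1+\frac{n+1}{n-1}\Big)H'\le-3H',
\]
so $(1/H)'\ge1/3$.
This proves the first bound, and summing over $y$ gives the second.
For the last claim, note that $U_y(0)=q_y$ and $U_\circ(0)=1/n$.
\end{proof}

Thus $a_y$ is within a relative error $O(1/n)$ of $q_y$ on very likely outcomes, and every transition in between is described by one function.
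We record one more consequence of the equilibrium condition.
By the AM--GM inequality, $H(t)\ge n(1-t)^{(n-1)/2}$.
Since $q_yH(a_y)\le1$, it follows that
\begin{equation}\label{eq:marginal}
nq_y(1-a_y)^{n-1}\le\min\{nq_y,\,1/(nq_y)\}.
\end{equation}
The same argument applied to $\alpha(p)$ gives $1-\rho_n(p)=(1-\alpha(p))^n\le(np)^{-2}$.

\subsection{Existence and non-existence}

The criterion \eqref{eq:criterion} holds in several broad cases.
The proofs for this subsection are in Appendix~\ref{app:mixed}.

\begin{proposition}\label{prop:exists}
Let $n\ge3$ and let $S$ satisfy Condition~\ref{cond:score}.
A symmetric equilibrium exists in each of the following cases.
\begin{enumerate}
\item[(i)] $\max_yq_y\le1/n$. In this case no report is extreme.
\item[(ii)] $\sum_yq_y(1-q_y\rho_n(q_y))^{n-1}<1/n$. In this case every report is extreme.
\item[(iii)] $\min\{nq_y,1/(nq_y)\}\le1-ne^{5-(n-1)L}$ for all $y$, where $L$ is the total probability of the outcomes with $q_y\le1/n$.
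\item[(iv)] $Q$ is uniform. If $n>K$, each $a_y$ is the smallest positive root of
\[
1-(1-t)^n+((K-1)t)^n=Kt .
\]
Every report is extreme if and only if $(1-1/K)^{n-1}\le1/n$.
\end{enumerate}
\end{proposition}

By (iii), if the unlikely outcomes carry a constant share of the probability, existence can fail only when some $nq_y$ is exponentially close to $1$.
When they carry little probability, failure is robust.

\begin{proposition}\label{prop:none}
Let $n\ge3$ and $K=3$, and suppose that
\[
q_3<q_2,\qquad q_2+\frac{q_3}3<\frac1n<q_2+\frac{q_3}2,\qquad q_2+q_3<\frac{6}{5n}.
\]
Then $\game$ has no symmetric equilibrium for any $S$ satisfying Condition~\ref{cond:score}.
These inequalities define a nonempty open set, which contains $(q_2,q_3)=(0.9/n,\,0.25/n)$.
\end{proposition}

\paragraph{An example with three forecasters.}
For $Q=(0.62,0.30,0.08)$, the reduced equilibrium is $a=(0.86,0,0)$.
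The report $e_2$ earns about $0.320$, which is less than $1/3$.
A report almost equal to $e_2$ also collects outcome $3$ when both rivals report $e_1$, and it earns about $0.359$.
So no symmetric equilibrium exists.

\section{The Log Score}\label{sec:log}

In this section $S_y(x)=x_y$.
We can then describe the hedged reports as well.

\subsection{Equilibrium characterization}

We use the following case of \citet[Theorem~3.2]{wang2016}.

\begin{mixtheorem}
Consider finitely many distributions.
Suppose the $y$th has support $[0,b_y]$, a nonincreasing density on that support, and mean $\mu_y$.
If
\[
\max_yb_y\;\le\;\sum_y\mu_y\;\le\;\sum_yb_y-\max_yb_y,
\]
then there are random variables with these distributions whose sum is almost surely constant.
\end{mixtheorem}

\begin{theorem}\label{thm:log}
Let $n\ge3$, and suppose that \eqref{eq:criterion} holds and $s>0$.
Let $T$ be uniform on $[0,1]$.
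In every symmetric equilibrium of the log-score competition, the coordinate $x_y$ of a hedged report is distributed as
\begin{equation}\label{eq:xi}
\xi_y=\frac{nq_y}{1-nZ}\Big((z_y+sT)^{n-1}-z_y^{n-1}\Big).
\end{equation}
Conversely, every strategy on $\X$ with vertex probabilities $a$ and these conditional marginals is a symmetric equilibrium.
\end{theorem}

\begin{proof}
Since $s>0$, we have $Z<U_\circ(a)=1/n$.
Put $\lambda=1/n-Z>0$.
By \eqref{eq:U} and \eqref{eq:V}, the means of the $\xi_y$ and their largest values $b_y$ satisfy
\[
\sum_y\E\xi_y=\frac{U_\circ(a)-Z}{\lambda}=1,\qquad
b_y=\frac{V_y(a)-Z}{\lambda}\le1 .
\]
Each $\xi_y$ is a convex, increasing function of $T$ that vanishes at zero.
It therefore has a nonincreasing density on $[0,b_y]$, and $\E\xi_y\le b_y/2$.
Thus $\sum_yb_y\ge2$, and the hypothesis of the theorem of Wang and Wang holds.
So some distribution $\tau$ on $\X$ has the marginals \eqref{eq:xi}.

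Take any such $\tau$, and let $\sigma=\sum_ya_y\delta_{e_y}+s\tau$.
The marginals of $\tau$ are atomless, so $u(e_y,\sigma)=U_y(a)\le1/n$.
A hedged report $x$ has $r_y^\sigma(x)=z_y+s\Pr[\xi_y\le x_y]$.
By \eqref{eq:xi},
\[
q_y\,r_y^\sigma(x)^{n-1}=q_yz_y^{n-1}+\lambda\min\{x_y,b_y\}.
\]
Summing over $y$ gives $u(x,\sigma)\le Z+\lambda=1/n$, so $\sigma$ is a symmetric equilibrium.
By Lemma~\ref{lem:unique}, all symmetric equilibria have the same marginals as $\sigma$.
By Theorem~\ref{thm:main}, they also have the same vertex probabilities, and hence the same conditional marginals.
\end{proof}

This tells us where forecasters go.
By \eqref{eq:marginal} and \eqref{eq:xi}, a hedged report almost surely satisfies
\[
x_y\le\frac{\min\{nq_y,\,1/(nq_y)\}}{1-nZ}.
\]
When $nZ$ is small, a hedger can put a large weight only on an outcome whose probability is of order $1/n$.
In particular, she gives each of the much likelier outcomes very little weight.

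\subsection{Equilibrium convergence and rates}

Individual reports are far from $Q$, but their average is close to it for every $n$.

\begin{theorem}\label{thm:mean}
Let $n\ge3$, and let $\bar x$ be the expected report in a symmetric equilibrium of the log-score competition.
Then
\[
\tv(\bar x,Q)\le\big(1+(n-1)s\big)Z\le\frac{1+\log n}{n}.
\]
If $\max_yq_y\le1/n$, then $x_y$ is distributed as $nq_yT^{n-1}$, and $\bar x=Q$.
\end{theorem}

\begin{proof}
Let $m_y=s\E\xi_y$ if $s>0$, and let $m_y=0$ otherwise.
Then $\bar x_y=a_y+m_y$ and $\sum_ym_y=s$.
The equilibrium condition for action $y$ gives the first identity below, and integrating \eqref{eq:xi} gives the second:
\begin{align*}
(1-Z_y)\,a_y&=q_y\big(1-(1-a_y)^n\big),\\
(1-nZ)\,m_y&=q_y\big((1-a_y)^n-z_y^n-nsz_y^{n-1}\big).
\end{align*}
Both also hold when $a_y=0$ or $s=0$.
Adding them yields $\bar x_y-q_y\le Za_y+nZm_y$.
The right side is nonnegative, and its sum over $y$ is $(1+(n-1)s)Z$.
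This proves the first inequality.

Put $t=(n-1)s$.
By \eqref{eq:Z}, the bound is at most $(1+t)\min\{1/n,e^{-t}\}$, which is largest at $t=\log n$.
Finally, if $\max_yq_y\le1/n$, then $s=1$ and $z=0$, so $Z=0$.
Now apply \eqref{eq:xi}.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{Sequential forecasting competitions}

Consider $m$ binary events revealed in order and scored by the log rule.
Forecasters see past outcomes but not each other's reports.
The joint belief $Q$ has full support and may be arbitrarily correlated.

\begin{corollary}[Sequential forecasting]\label{cor:sequential}
\leavevmode
\begin{enumerate}
\item[(i)] If $3\le n\le1/\max_yq_y$, then a symmetric equilibrium exists.
In every symmetric equilibrium, the joint forecast $x$ satisfies $\E x=Q$ and
\[
\E D_{\mathrm{KL}}(Q\,\|\,x)=n-1-\log n .
\]
\item[(ii)] Let the events be independent with a common bias $p\ne1/2$.
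Let $h$ and $v$ be the mean and the variance of the negative log-probability of the outcome of one event.
Suppose $m\to\infty$ with $(\log n-mh)/\sqrt{mv}\to t\in\reals$.
Along any sequence of symmetric equilibria, the probability of an extreme report tends to $\Phi(t)$, where $\Phi$ is the standard normal distribution function.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) follows from Proposition~\ref{prop:exists}(i), Theorem~\ref{thm:mean}, and $\E[-\log(nT^{n-1})]=n-1-\log n$.
For (ii), let $Y\sim Q$.
By Theorem~\ref{thm:rates}, the probability of an extreme report is $\E\rho_n(q_Y)+O(1/n)$.
We have $\rho_n(q)=0$ for $nq\le1$, and $1-\rho_n(q)\le(nq)^{-2}$.
By the central limit theorem, $\log(nq_Y)/\sqrt{mv}$ converges in distribution to $N(t,1)$.
The claim follows.
\end{proof}

Part (i) covers exponentially many forecasters whenever each event is bounded away from certainty given the past.
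The total expected excess log loss of a forecaster is then $n-1-\log n$, regardless of $m$ and $Q$.
Reports are therefore accurate per event exactly when $m$ is much larger than $n$.
Part (ii) places the passage to extreme reports at $n\approx e^{mh}$, the exponential of the entropy of $Q$.
This is exponentially smaller than $1/p_0$.

\subsection{Multiplayer Colonel Blotto games}

The log-score results apply without change.

\begin{corollary}[Colonel Blotto]
Let $n\ge3$ players have unit budgets and common battlefield values $q_y>0$ that sum to one, and let ties be split evenly.
A symmetric equilibrium exists if and only if \eqref{eq:criterion} holds.
In that case, the symmetric equilibria are exactly the strategies that stake the whole budget on $y$ with probability $a_y$ and otherwise have the marginals \eqref{eq:xi}.
In particular, one exists when no battlefield is worth more than $1/n$, and when there are any number $K\ge2$ of equally valuable battlefields.
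\end{corollary}

For example, with three players and values $(0.4,0.2,0.2,0.2)$, we find $a=(0.2,0,0,0)$, and \eqref{eq:criterion} holds.
Each player stakes everything on the large battlefield one time in five, and otherwise bids on all four.

\subsection{Hotelling games}\label{subsec:hotelling}

Proposition~\ref{prop:none} and Lemma~\ref{lem:ambient} give the following.

\begin{corollary}[Hotelling]\label{cor:hotelling}
For every $n\ge3$, there is a nonempty open set of consumer distributions on the corners of an equilateral triangle for which the planar Hotelling game has no symmetric equilibrium.
The same holds for the Brier competition on $[0,1]^3$ over three binary events of which exactly one occurs.
\end{corollary}

Theorem~4 of \citet{frongillo2026} asserts that a symmetric equilibrium exists whenever the position space is compact Hausdorff, and Corollary~\ref{cor:hotelling} contradicts this.
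Their proof checks payoff security with a deviation that depends on the opponents' perturbed strategy.
The definition of \citet{reny1999} requires a single deviation that works against a whole neighborhood of strategies.
Our examples lie outside their large-$n$ regime and do not conflict with their description of it.

\section{Discussion}\label{sec:discussion}

For categorical competitions with at least three forecasters and a score satisfying Condition~\ref{cond:score}, one finite game decides whether a symmetric equilibrium exists and how often each extreme report is made.
Under the log score it also determines the marginals of every other report.

\paragraph{Marginal forecasts.}
When only the marginals of overlapping events are scored, some wrong extreme reports are better than others, and Condition~\ref{cond:score}(a) fails.
Hedged reports can then no longer be merged into one action.
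By Corollary~\ref{cor:hotelling}, a theory of those games for intermediate $n$ will have to allow for non-existence.

\paragraph{Asymmetric equilibria.}
The race toward a vertex needs at least two players who gain from it, so asymmetric equilibria may survive when \eqref{eq:criterion} fails.
We do not know whether the equal-budget Blotto game always has one.

\paragraph{Other scoring rules.}
For the Brier score, Lemma~\ref{lem:unique} shows that the equilibrium score distributions are unique, but we have no formula for them.
Is the log score the only proper rule, up to monotone transformations, whose expected equilibrium report equals $Q$ whenever $\max_yq_y\le1/n$?

\appendix

\section{Proofs omitted from \S~\ref{sec:setting}}\label{app:setting}

\subsection{Proof of Lemma~\ref{lem:proper}}

\begin{proof}
Part (a) follows from the hypothesis and from strict properness at $p=e_y$.

For part (b), fix $x$ and $w$ with $x_w>0$, and write $S(p)$ for the vector of scores of $p$.
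Define $g$ by $g_w=-1/x_w$ and $g_y=1$ for $y\ne w$, so that $\langle x,g\rangle=-x_w<0$.
The function $D(p)=\langle p,S(p)-S(x)\rangle$ is continuous and nonnegative, and it vanishes only at $p=x$.
For $\epsilon>0$, put
\[
c=S(x)+\epsilon g,\qquad J(p)=\langle p,S(p)-c\rangle=D(p)-\epsilon\langle p,g\rangle .
\]
On the compact set $\{p:\langle p,g\rangle\ge0\}$, the function $D$ is bounded away from zero.
Hence $J\ge0$ on $\X$ for all small $\epsilon$.

Let $x'$ minimize $J$.
Fix $y$, and let $p_t=x'+t(e_y-x')$.
Properness gives $\langle x',S(x')\rangle\ge\langle x',S(p_t)\rangle$, and so
\[
0\le J(p_t)-J(x')\le t\,\langle e_y-x',\,S(p_t)-c\rangle .
\]
Dividing by $t$ and letting $t\downarrow0$ yields $S_y(x')-c_y\ge J(x')\ge0$.
Thus $S_y(x')\ge S_y(x)+\epsilon$ for all $y\ne w$.

Finally, $J(x')\le J(x)$ gives $D(x')\le\epsilon\langle x'-x,g\rangle$.
By compactness, $x'\to x$ as $\epsilon\to0$.
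\end{proof}

\subsection{Proof of Lemma~\ref{lem:ambient}}

\begin{proof}
If $x\notin\X$, then its Euclidean projection $x'$ onto $\X$ is strictly closer to every $e_y$.
So $x'$ weakly dominates $x$, and every symmetric equilibrium on $\X$ remains one in the larger game.

Conversely, let $\sigma$ be a symmetric equilibrium of the larger game, and fix $y$.
For any probability measure $\nu$ on $\reals$, $\nu$-almost every $t$ satisfies $\nu([t,t+\eta))>0$ for all $\eta>0$.
Apply this to the distribution of $S_y$.
For $\sigma$-almost every $x\notin\X$, we obtain $\ell_y^\sigma(x')>\ell_y^\sigma(x)$.
All other ranks weakly increase, so \eqref{eq:payoff} gives $u(x,\sigma)<u(x',\sigma)\le1/n$.
By Observation~\ref{obs:value}, $\sigma(\X)=1$.
\end{proof}

\section{Proofs omitted from \S~\ref{sec:mixed}}\label{app:mixed}

\subsection{Proof of Proposition~\ref{prop:exists}}

\begin{proof}
By Theorem~\ref{thm:main}, it suffices to check \eqref{eq:criterion} and, where claimed, to identify $a$.

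(i) By Theorem~\ref{thm:rates} we have $a=0$, and $V_y(0)=q_y\le1/n$.

(ii) By \eqref{eq:U} and Theorem~\ref{thm:rates},
\[
U_\circ(a)\le\sum_yq_y(1-a_y)^{n-1}\le\sum_yq_y(1-q_y\rho_n(q_y))^{n-1}<\frac1n .
\]
Hence $s=0$, and then $V_y(a)=U_\circ(a)<1/n$.

(iii) Theorem~\ref{thm:rates} gives $s\ge L-5/n$, so $Z\le e^{5-(n-1)L}$ by \eqref{eq:Z}.
By \eqref{eq:V} and \eqref{eq:marginal}, we get $nV_y(a)\le\min\{nq_y,1/(nq_y)\}+nZ\le1$.

(iv) If $n\le K$, then (i) applies, so let $n>K$.
For $t\in[0,1/K]$, let $a^t$ be the vector with all coordinates equal to $t$, and put
\[
\psi(t)=1-(1-t)^n+((K-1)t)^n-Kt .
\]
From \eqref{eq:U} and \eqref{eq:V},
\[
\psi(t)=Kt\,\big(nU_y(a^t)-1\big),\qquad\psi'(t)=K\big(nV_y(a^t)-1\big).
\]
We have $\psi(0)=\psi(1/K)=0$ and $\psi'(0)=n-K>0$.
So $\psi$ has a smallest positive root $t_0\le1/K$, and $\psi'(t_0)\le0$.
At $a^{t_0}$, this says that $U_y=1/n$ and $V_y\le1/n$.
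If $t_0<1/K$, then $U_\circ=1/n$ by \eqref{eq:average}.
If $t_0=1/K$, then $U_\circ=V_y\le1/n$.
Thus $a=a^{t_0}$, and \eqref{eq:criterion} holds.

For the last claim, let $n\ge3$ be arbitrary.
By uniqueness and symmetry, $s=0$ exactly when $a^{1/K}$ is an equilibrium of $\red$.
At that point $U_y=1/n$ and $U_\circ=(1-1/K)^{n-1}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:none}}

\begin{proof}
Consider strategies $a=(1-s,0,0)$ in the reduced game.
They have $z_1=0$ and $z_2=z_3=1-s$, so
\[
nU_\circ(a)=q_1s^{n-1}+n(q_2+q_3)\int_0^1(1-s+st)^{n-1}\,dt .
\]
At $s=0$ this equals $n(q_2+q_3)>1$.
Let $s_0=1-2^{-1/(n-1)}$, which is less than $0.3$.
At $s=s_0$ the integrand is convex with endpoint values $1/2$ and $1$, so
\[
nU_\circ(a)<0.09+\tfrac65\cdot\tfrac34<1 .
\]
Hence some $s\in(0,s_0)$ has $U_\circ(a)=1/n$, and then $U_1(a)=1/n$ by \eqref{eq:average}.

Put $\beta=(1-s)^{n-1}$, so that $1/2<\beta<1$.
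The two unused actions earn
\[
U_2(a)=q_2+\frac{\beta q_3}n\le q_2+\frac{q_3}3<\frac1n,\qquad
U_3(a)=q_3+\frac{\beta q_2}n\le q_3+\frac{q_2}3<q_2+\frac{q_3}3<\frac1n .
\]
So $a$ is the equilibrium of $\red$.
However,
\[
V_2(a)=q_2+\beta q_3>q_2+\frac{q_3}2>\frac1n .
\]
By Theorem~\ref{thm:main}, no symmetric equilibrium exists.
\end{proof}

\end{document}
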